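# GAUSSIAN PRESMOOTHING OF THE DIFFUSIVITY IN BOUNDED VARIATION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the filter of Catté, Lions, Morel and Coll the diffusivity is evaluated on a copy of the image which is blurred with a Gaussian $G_h$ of width $h$. For the diffusivity $(|\nabla G_hu|^2+\beta^2)^{-1/2}$ we ask whether bounded variation regularization is recovered as $h\to0$. We consider bounded periodic data in any dimension. For fixed $\beta>0$, the solutions of the denoising equation converge in $L^2$ to the minimizer of the $\beta$-smoothed bounded variation functional at the rate $h^{1/3}$, and this is the exact order *whenever the minimizer has an edge*. For fixed $\beta$ the diffusion filter converges as well. If $\beta$ tends to zero with $h$, then in one dimension the denoising equation converges to the bounded variation minimizer, stably under bounded perturbations of the data which vanish in $L^2$, *if and only if* $h^2\log(1/\beta)\to0$. If the modulus is taken before the convolution, the rate $h^{1/3}$ for the denoising equation is uniform in $\beta$ in every dimension.

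**Key words.** Bounded variation regularization, diffusion filtering, nonlocal-to-local limit, convergence rates

**1. Introduction.** *Bounded variation regularization* [11] restores a noisy image $z$ by minimizing

$$\frac12\|v-z\|^2_{L^2(\Omega)}+\alpha J_\beta(v),\qquad J_\beta(v)=\int_\Omega\sqrt{|Dv|^2+\beta^2},$$

with $\beta=0$ or, in computations, with a small $\beta>0$. We denote the minimizer by $v_\beta$. The associated *diffusion filter* is the $L^2$ gradient flow $V_\beta(t)$ of $J_\beta$ with $V_\beta(0)=z$.

Radmoser, Scherzer and Schöberl [10] replace the gradient in $J_\beta$ by a bounded operator $L_h$. They compare this with the method of Catté, Lions, Morel and Coll [5], which they describe as approximating $\partial_tu=\operatorname{div}(\nabla u/|\nabla u|)$ by smoothing the gradient in the denominator only. In this paper we ask whether that approximation converges, and how fast.

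Let $\Omega=\mathbb R^d/\mathbb Z^d$, let $G_h$ be convolution with the Gaussian of standard deviation $h$, and let $L_h=\nabla G_h$. Since $L_hu$ always has zeros, we keep the parameter $\beta$ and study the filter

$$\partial_tu=\operatorname{div}\frac{\nabla u}{\sqrt{|L_hu|^2+\beta^2}},\qquad u(0)=u_0,\tag{1.1}$$

together with its implicit time step, the *denoising equation*

$$u-\alpha\operatorname{div}\frac{\nabla u}{\sqrt{|L_hu|^2+\beta^2}}=z.\tag{1.2}$$

For fixed $h$, well-posedness and scale-space properties of (1.1) are classical [5, 12]. We know of no earlier convergence theorem or error estimate for (1.1) or (1.2) as $h\to0$. The total variation flow has been obtained as a limit of other models, for instance of nonlocal total variation flows [2] and of a regularized Perona–Malik equation [6]. Those results use a gradient flow structure, which is not available here, because numerator and denominator contain different gradients. For the same reason the flux need not be bounded by one, and this is the main difficulty.

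For bounded data and $0<h,\beta\le1$ we prove the following. All errors are measured in $L^2$.

1. Every solution of (1.2) is within $Ch^{1/3}\beta^{-1/4}$ of $v_\beta$. If $\beta$ is fixed and the jump set of $v_\beta$ has positive $(d-1)$-dimensional measure, the error is of exact order $h^{1/3}$. This is the error of blurring an edge over the width $h^{2/3}$, which is much larger than the width of the kernel.
2. For fixed $\beta$ and $u_0=z$ the filter (1.1) converges to $V_\beta$ on bounded time intervals. For $z\in BV(\Omega)$ the error is $O(h^{1/4})$. It is $O(h^{1/3})$ if the initial image is suitably blurred. If $V_\beta(t)$ has an edge at a time $t>0$, no uniformly bounded choice of initial images does better than $h^{1/3}$ at that time.
3. Let $h,\beta\to0$. For convergence of (1.2) to $v_0$ which is stable with respect to the data, the condition $h^{4/3}/\beta\to0$ is sufficient and the condition $h^2\log(1/\beta)\to0$ is necessary. For $d=1$ the latter is also sufficient.

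We do not determine the exact exponent for (1.1) with $u_0=z$, nor the exact condition on $\beta$ for $d\ge2$.

Several tools have precedents. The algebra in Lemma 2.1 is that of the quadratic majorization for the lagged diffusivity iteration [10, Lemma 2.1] and for semi-implicit time stepping [3], with the lag in time replaced by an average in space. Lemma 2.3 is an instance of Schur's test, suggested by the maximum diversity theorem of Leinster and Meckes [8]. In Section 4 we use the doubling of variables of Kružkov and Kuznetsov [7].

Section 2 derives an approximate variational inequality for the flux. Sections 3 and 4 apply it to (1.2) and (1.1). Section 5 treats the limit $\beta\to0$, and Section 6 gives a modification of (1.2) which needs no lower bound on $\beta$.

**2. An Approximate Variational Inequality.** Throughout, $0<h,\beta\le1$ and $|z|,|u_0|\le M$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Unless stated otherwise, constants $C$ depend only on $d$, $M$, $\alpha$ and the final time $T$.

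Solutions of (1.2) are weak solutions in $H^1(\Omega)$. Solutions of (1.1) are weak solutions in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$. In both cases the diffusivity lies between positive constants, so that $|u|\le M$ by the maximum principle. Existence follows as in [5], by freezing the diffusivity and applying Schauder's theorem on $\{|u|\le M\}\subset L^2$. Our estimates hold for every solution.

The number $J_\beta(v)$ is the total mass of the $\mathbb R^{d+1}$-valued measure $(Dv,\beta\,dx)$. The functional $J_\beta$ is convex, lower semicontinuous and translation invariant, and it is not increased by truncation or by $G_\varepsilon$. By the theory of subdifferentials [4], $v_\beta$ and $V_\beta(t)$ are nonexpansive functions of $z$, the curve $V_\beta$ is continuous in $L^2$ and locally Lipschitz for $t>0$, and

$$\begin{aligned}\langle z-v_\beta,\phi-v_\beta\rangle&\le\alpha\big(J_\beta(\phi)-J_\beta(v_\beta)\big),\\ \langle\partial_tV_\beta,V_\beta-\phi\rangle&\le J_\beta(\phi)-J_\beta(V_\beta)\end{aligned}\tag{2.1}$$

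for all $\phi\in L^2(\Omega)$ and almost all $t$. This includes $\beta=0$. Truncation gives $|v_\beta|,|V_\beta|\le M$. The choice $\phi=0$ gives $J_\beta(v_\beta)\le C$ and $\int_0^TJ_\beta(V_\beta)\,dt\le C$. Since $0\le J_\beta-J_0\le\beta$ on $BV(\Omega)$, adding two instances of (2.1) gives

$$\|v_\beta-v_0\|^2\le\alpha\beta,\qquad\|V_\beta(t)-V_0(t)\|^2\le2\beta t.\tag{2.2}$$

We write $G_\varepsilon v=\mathbb E\,v(\cdot+\varepsilon Z)$ with a standard normal vector $Z$, and we use the standard bounds

$$\|v-G_\varepsilon v\|_{L^1}\le\varepsilon J_0(v),\qquad\|\Delta G_\varepsilon v\|_{L^1}\le\frac{J_0(v)}\varepsilon,\qquad\|\nabla G_\varepsilon v\|_{L^\infty}\le\frac{\|v\|_{L^\infty}}\varepsilon.\tag{2.3}$$

Smoothness is measured by

$$\omega_\varepsilon(v):=\langle v,v-G_\varepsilon v\rangle=\tfrac12\mathbb E\|v(\cdot+\varepsilon Z)-v\|^2=\sum_{k\in\mathbb Z^d}\big(1-e^{-2\pi^2\varepsilon^2|k|^2}\big)|\hat v_k|^2.$$

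The last expression shows that $\omega_\varepsilon^{1/2}$ is a seminorm bounded by $\|\cdot\|$, that $\omega_\varepsilon(v)\to0$ as $\varepsilon\to0$, and that

$$\omega_h(v)\le\frac{h^2}2\|\nabla v\|^2,\qquad\omega_\varepsilon(v)\le\frac{\varepsilon^2}{h^2}\,\omega_h(v)\quad\text{for }\varepsilon\ge h.\tag{2.4}$$

For $u\in H^1(\Omega)$ we set

$$g=(\nabla u,\beta),\qquad s=|G_hg|=\sqrt{|L_hu|^2+\beta^2},\qquad a=G_h|g|,\qquad p=\frac{\nabla u}s.$$

Thus $p$ is the flux, $\beta\le s\le a$, and $\int_\Omega a=J_\beta(u)$. Testing the equations with $u-G_hu$ produces the quantity

$$\mathcal D(u):=\int_\Omega p\cdot\nabla(u-G_hu),$$

which is a sum of three nonnegative terms.

LEMMA 2.1. *For $u\in H^1(\Omega)$,*

$$\mathcal D(u)=\int_\Omega\frac{|g-G_hg|^2}{2s}+\int_\Omega\frac{(|g|-s)^2}{2s}+\int_\Omega(a-s).\tag{2.5}$$

*Moreover,*

$$\int_\Omega\frac{|g|^2}s\ge J_\beta(u),\qquad\int_\Omega p\cdot\nabla u\ge J_\beta(u)-\beta.\tag{2.6}$$

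*Proof.* The integrand of $\mathcal D(u)$ is $g\cdot(g-G_hg)/s$, and

$$2g\cdot(g-G_hg)=|g-G_hg|^2+|g|^2-s^2=|g-G_hg|^2+(|g|-s)^2+2s(|g|-s).$$

Since $\int|g|=\int a$, this gives (2.5). The inequalities (2.6) follow from $|g|^2/s\ge2|g|-s\ge2|g|-a$ and $\beta^2/s\le\beta$. □

LEMMA 2.2. *For $u\in H^1(\Omega)$,*

$$\|u-G_hu\|_{L^1}^4\le8h^4J_\beta(u)^3\,\mathcal D(u).$$

*Proof.* Let $w=u-G_hu$. By the heat equation, $G_\varepsilon w=-\frac12\int_0^{h^2}G_{\sqrt t}\,\Delta G_\varepsilon u\,dt$. Hence (2.3) gives, for every $\varepsilon>0$,

$$\|w\|_{L^1}\le\|w-G_\varepsilon w\|_{L^1}+\|G_\varepsilon w\|_{L^1}\le\varepsilon\|\nabla w\|_{L^1}+\frac{h^2}{2\varepsilon}J_\beta(u).$$

Minimizing over $\varepsilon$ yields $\|w\|_{L^1}^2\le2h^2J_\beta(u)\|\nabla w\|_{L^1}$. By the Cauchy–Schwarz inequality and (2.5),

$$\|\nabla w\|_{L^1}^2\le\int_\Omega s\int_\Omega\frac{|g-G_hg|^2}s\le2J_\beta(u)\,\mathcal D(u).$$

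The two estimates give the assertion. □

The next lemma replaces the missing pointwise bound on the flux. It requires no regularity.

LEMMA 2.3. *Let $\gamma\in L^1(\Omega)$ be nonnegative and not identically zero, and let $\varepsilon\ge h$. Then, at every point,*

$$G_\varepsilon\Big(\frac\gamma{G_h\gamma}\Big)\le\Big(1-\frac{h^2}{4\varepsilon^2}\Big)^{-d/2}\le1+C\frac{h^2}{\varepsilon^2}.$$

*Proof.* By translation it suffices to consider the origin. We regard $\gamma$ as a periodic function on $\mathbb R^d$ and put $H=G_{h/\sqrt2}$, so that $H^2=G_h$. For nonnegative $\psi\in L^2(\mathbb R^d)$ the Cauchy–Schwarz inequality gives $(H\psi)^2\le G_h\gamma\cdot H(\psi^2/H\gamma)$. By the symmetry of $H$,

$$\int_{\mathbb R^d}\frac\gamma{G_h\gamma}(H\psi)^2\le\int_{\mathbb R^d}\gamma\,H\Big(\frac{\psi^2}{H\gamma}\Big)=\int_{\mathbb R^d}\psi^2.$$

Let $\varphi_\sigma$ denote the Gaussian density of standard deviation $\sigma$. Then $\sqrt{\varphi_\varepsilon}=c\,\varphi_{\sqrt2\varepsilon}$ for some $c>0$. We take $\psi=c\,\varphi_\sigma$ with $\sigma^2=2\varepsilon^2-h^2/2$, so that $(H\psi)^2=\varphi_\varepsilon$. Since $\int\varphi_\sigma^2$ is proportional to $\sigma^{-d}$, we have $\int\psi^2=(2\varepsilon^2/\sigma^2)^{d/2}$, which is the stated bound. □

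We can now show that $-\operatorname{div}p$ is almost a subgradient of $J_\beta$ at $u$. For the sharp rate it is essential that the error is linear in $\mathcal D(u)$.

LEMMA 2.4. *Let $u\in H^1(\Omega)$, let $v\in BV(\Omega)$ with $|v|\le M$, and let $\varepsilon\ge h$. Then*

$$\int_\Omega p\cdot\nabla(G_\varepsilon v-u)\le J_\beta(v)-J_\beta(u)+C\frac{h^2}{\varepsilon^2}J_\beta(v)+4\Big(1+\frac M{\beta\varepsilon}\Big)\mathcal D(u).$$

*Proof.* Let $\mu=(Dv,\beta\,dx)$ and $r=g/s-g/a$. The last components of $G_\varepsilon\mu$ and $g$ agree, so the left hand side equals

$$\int_\Omega\frac ga\cdot G_\varepsilon\mu-\int_\Omega\frac{|g|^2}s+\int_\Omega r\cdot G_\varepsilon\mu.$$

By Lemma 2.3 with $\gamma=|g|$, the first term is at most

$$\int_\Omega G_\varepsilon\Big(\frac{|g|}a\Big)\,d|\mu|\le\Big(1+C\frac{h^2}{\varepsilon^2}\Big)J_\beta(v).$$

The second term is at most $-J_\beta(u)$ by (2.6).

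For the third term we use $s|r|=|g|(a-s)/a$. Where $|g|\le2a$, this is at most $2(a-s)$. Elsewhere $|g|>2s$, and there $s|r|\le|g|\le2(|g|-s)^2/s$. Thus (2.5) gives $\beta\|r\|_{L^1}\le4\mathcal D(u)$. Finally, $|G_\varepsilon\mu|\le\beta+M/\varepsilon$ by (2.3). □

**3. Convergence Rates for the Denoising Equation.** The upper bound needs no regularity of the data.

THEOREM 3.1. *(Error Estimate) Let $|z|\le M$. Every solution of (1.2) satisfies*

$$\|u-v_\beta\|\le Ch^{1/3}\beta^{-1/4}.$$

*Proof.* Testing (1.2) with $u$ and using (2.6) gives $\alpha(J_\beta(u)-\beta)\le\langle z-u,u\rangle\le M^2$. Hence $J_\beta(u)\le C$. Testing with $u-G_hu$ gives

$$\alpha\mathcal D(u)=\langle z-u,u-G_hu\rangle\le2M\|u-G_hu\|_{L^1}.$$

Inserting this into Lemma 2.2 we obtain $\|u-G_hu\|_{L^1}\le Ch^{4/3}$, and therefore

$$\mathcal D(u)+\omega_h(u)\le Ch^{4/3}.\tag{3.1}$$

Let $v=v_\beta$ and $\varepsilon\ge h$. By (1.2),

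$$\|u-v\|^2=\langle z-u,v-G_\varepsilon v\rangle+\alpha\int_\Omega p\cdot\nabla(G_\varepsilon v-u)+\langle z-v,u-v\rangle.$$

We estimate the three terms by (2.3), Lemma 2.4 and (2.1), respectively. The differences $J_\beta(v)-J_\beta(u)$ cancel, and we are left with

$$\|u-v\|^2\le C\Big(\varepsilon+\frac{h^2}{\varepsilon^2}+\Big(1+\frac1{\beta\varepsilon}\Big)h^{4/3}\Big).\tag{3.2}$$

For $\varepsilon=h^{2/3}\beta^{-1/2}$ the right hand side is at most $C\varepsilon$. □

We say that $v\in BV(\Omega)$ *has an edge* if its jump set $S_v$ has positive $\mathcal H^{d-1}$-measure. The bound (3.1) shows that $u$ is too smooth to approximate an edge at a better rate. The first step of the following proof is a known fact; see [9] for exact formulas of this type.

LEMMA 3.2. *Let $v\in BV(\Omega)\cap L^2(\Omega)$ have an edge, and let $K>0$. There are $c,h_0>0$ such that $\|u-v\|\ge ch^{1/3}$ whenever $h\le h_0$ and $\omega_h(u)\le Kh^{4/3}$.*

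*Proof.* Let $f$ be a function of bounded variation of one variable. Integrating over intervals of length $t$ next to finitely many jumps, we see that $\liminf_{t\downarrow0}t^{-1}\int|f(x+t)-f(x)|^2dx$ is at least the sum of the squared jumps. By slicing [1, Theorem 3.108] and Fatou's lemma, for every vector $e$,

$$\liminf_{\varepsilon\downarrow0}\frac{\|v(\cdot+\varepsilon e)-v\|^2}\varepsilon\ge\int_{S_v}|v^+-v^-|^2\,|e\cdot\nu_v|\,d\mathcal H^{d-1}.$$

Averaging over $e=Z$, again with Fatou's lemma, gives $\omega_\varepsilon(v)\ge\kappa\varepsilon$ for some $\kappa>0$ and all small $\varepsilon$. If also $\varepsilon\ge h$, then (2.4) yields

$$\|u-v\|\ge\omega_\varepsilon(v)^{1/2}-\omega_\varepsilon(u)^{1/2}\ge\sqrt{\kappa\varepsilon}-\sqrt K\,\varepsilon h^{-1/3}.$$

For small $h$ we may take $\varepsilon=\kappa h^{2/3}/(4K)$, which gives $c=\kappa/(4\sqrt K)$. □

THEOREM 3.3. *(Exact Rate) Let $z$ be bounded, let $\beta\in(0,1]$ be fixed, and assume that $v_\beta$ has an edge. There are $c,C>0$, depending on $z$, $\alpha$ and $\beta$, such that for all small $h$ every solution of (1.2) satisfies*

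$$ch^{1/3}\le\|u-v_\beta\|\le Ch^{1/3}.$$

*If $v_0$ has an edge, then $\|u-v_0\|\ge ch^{1/3}$ for small $h$, uniformly in $\beta\in(0,1]$.*

*Proof.* Combine Theorem 3.1, Lemma 3.2 and (3.1), whose constant does not depend on $\beta$. □

Edges do occur for $\beta>0$. Let $d=1$ and $\zeta(x)=1-4|x|$ on $[-\frac12,\frac12]$, and define a periodic function $v$ by

$$Dv=\beta\zeta(1-\zeta^2)^{-1/2}dx+\delta_0-\delta_{1/2}.$$

The measure $(Dv,\beta\,dx)$ has the direction $(\zeta,\sqrt{1-\zeta^2})$, so $-\zeta'\in\partial J_\beta(v)$. Thus $v=v_\beta$ for $z=v-\alpha\zeta'$. In the same way, for $t<1/8$ the gradient flow starting at $v$ is $v+t\zeta'$, which has jumps of height $1-8t$.

**4. Convergence of the Diffusion Filter.** For (1.1) we have no uniform bound on $\operatorname{div}p$. Its role is taken by a Lyapunov functional. Testing (1.1) with $u-G_hu$ and with $u$, and using the symmetry of $G_h$ and (2.6), we obtain

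$$\frac d{dt}\omega_h(u)=-2\mathcal D(u)\le0,\qquad\int_0^TJ_\beta(u)\,dt\le\frac{M^2}2+\beta T.\tag{4.1}$$

THEOREM 4.1. *(Convergence) Let $|z|,|u_0|\le M$, let $u$ solve (1.1), and put $E=\sup_{t\le T}\|u(t)-V_\beta(t)\|$. For every $\varepsilon\ge h$,*

$$E^2\le C\Big(\|u_0-z\|^2+\omega_\varepsilon(z)+\frac{h^2}{\varepsilon^2}+\Big(1+\frac1{\beta\varepsilon}\Big)\omega_h(u_0)\Big).\tag{4.2}$$

*In particular, the following holds, with constants in 2 and 3 which also depend on $J_0(z)$.*

1. *If $u_0=z$, $h\to0$ and $\omega_h(z)/\beta\to0$, then $E\to0$. This covers every fixed $\beta$.*
2. *If $u_0=z\in BV(\Omega)$, then $E\le C(h/\beta)^{1/4}$.*
3. *If $z\in BV(\Omega)$ and $u_0=G_\varepsilon z$ with $\varepsilon=h^{2/3}\beta^{-1/3}$, then $E\le Ch^{1/3}\beta^{-1/6}$.*

*Proof.* Let $V=V_\beta$ and

$$F(t)=\tfrac12\mathbb E\|u-V(\cdot+\varepsilon Z)\|^2=\tfrac12\|u\|^2+\tfrac12\|V\|^2-\langle u,G_\varepsilon V\rangle.$$

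This function is continuous on $[0,T]$ and locally absolutely continuous for $t>0$, with

$$F'=\int_\Omega p\cdot\nabla(G_\varepsilon V-u)+\langle\partial_tV,V-G_\varepsilon u\rangle.$$

By (2.1) the last term is at most $J_\beta(G_\varepsilon u)-J_\beta(V)\le J_\beta(u)-J_\beta(V)$. Lemma 2.4 therefore gives

$$F'\le C\frac{h^2}{\varepsilon^2}J_\beta(V)+4\Big(1+\frac M{\beta\varepsilon}\Big)\mathcal D(u).$$

We integrate in time, using $\int_0^TJ_\beta(V)\,dt\le C$, the bound $\int_0^T\mathcal D(u)\,dt\le\omega_h(u_0)/2$ from (4.1), and $F(0)\le\|u_0-z\|^2+2\omega_\varepsilon(z)$. The gradient flow is nonexpansive and commutes with translations, so $\omega_\varepsilon(V(t))\le\omega_\varepsilon(z)$. Hence $\|u-V\|^2\le4F+4\omega_\varepsilon(z)$, and (4.2) follows.

For assertion 1 we pass to the limit with $\varepsilon$ fixed, and then let $\varepsilon\to0$. For $z\in BV(\Omega)$, (2.3) gives $\omega_\varepsilon(z)\le C\varepsilon$, and assertion 2 follows with $\varepsilon=(h/\beta)^{1/2}$. In assertion 3, (2.3) and (2.4) give $\|u_0-z\|^2\le C\varepsilon$ and

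$$\omega_h(u_0)\le\frac{h^2}2\|\nabla u_0\|_{L^\infty}\|\nabla u_0\|_{L^1}\le C\frac{h^2}\varepsilon.$$

Then every term in (4.2) is at most $C\varepsilon$. □

By (2.2), the filter converges to the total variation flow $V_0$ if in assertion 1 also $\beta\to0$. For bounded $z\in BV(\Omega)$ it suffices that $\beta\to0$ and $h/\beta\to0$.

The filter itself smooths on the scale $h^{2/3}$, whatever the initial image. Hence the exponent of $h$ in assertion 3 cannot be improved.

THEOREM 4.2. *(Lower Bound) Every solution of (1.1) with $|u_0|\le M$ satisfies*

$$\omega_h(u(t))\le C(h/t)^{4/3}\qquad\text{for }0<t\le T.$$

*If $\beta$ and $t>0$ are fixed and $V_\beta(t)$ has an edge, then $\|u(t)-V_\beta(t)\|\ge ch^{1/3}$ for small $h$, uniformly over all such $u_0$.*

*Proof.* The function $\omega=\omega_h(u(\cdot))$ is nonincreasing, and we may assume $\omega(t)>0$. By Lemma 2.2,

$$\omega\le M\|u-G_hu\|_{L^1}\le ChJ_\beta(u)^{3/4}\mathcal D(u)^{1/4}.$$

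We divide by $\omega$ and integrate over $(0,t)$. Hölder's inequality and (4.1) give

$$t\le Ch\Big(\int_0^tJ_\beta(u)\Big)^{3/4}\Big(\int_0^t\frac{-\omega'}{\omega^4}\Big)^{1/4}\le Ch\,\omega(t)^{-3/4}.$$

This is the first assertion. The second follows from Lemma 3.2. □

**5. Stability.** We return to (1.2) and ask how fast $\beta$ may tend to zero. We call a parameter sequence $(h_j,\beta_j)\to(0,0)$ *stable* if the following holds: whenever $z_j$ is uniformly bounded, $z_j\to z$ in $L^2$, and $u_j$ solves (1.2) with $h_j,\beta_j,z_j$, then $u_j$ converges in $L^2$ to the minimizer $v_0$ belonging to $z$.

In one dimension $\beta$ may be as small as the tail of the Gaussian kernel.

THEOREM 5.1. *Let $d=1$, $|z|\le M$ and $c_1=\alpha^2/(128M^2)$. If $e^{-c_1/h^2}\le\beta\le1$, then every solution of (1.2) satisfies*

$$\|u-v_0\|\le C\big(h^{1/3}+\beta^{1/2}\big).$$

*Proof.* Since $|u-v_0|\le2M$, we may assume that $h$ is small. We first show that

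$$\|p\|_{L^\infty}\le1+Ch^{2/3}.\tag{5.1}$$

By (1.2), $p$ is Lipschitz with constant $\Lambda=2M/\alpha$. Let $|p|$ be maximal at $x_0$. There is nothing to prove if $|p(x_0)|\le1$, so after a change of sign we may assume $p(x_0)>1$.

Put $\rho=1/(2\Lambda)$, so that $c_1=\rho^2/8$. Then $p\ge0$, and hence $u'\ge0$, for $|x-x_0|\le2\rho$. Since $\|u'\|_{L^1}\le C$, for $|x-x_0|\le\rho$ we have

$$G_h(u')_-(x)\le Ce^{-\rho^2/(4h^2)}\le Ch\beta.$$

With $\gamma=(u')_+$ it follows that, on this interval,

$$G_h\gamma=L_hu+G_h(u')_-\le(1+Ch)s,\qquad p=\frac\gamma s\le(1+Ch)\frac\gamma{G_h\gamma}.$$

We integrate the last inequality over $|x-x_0|\le\rho$ against $\varphi_\varepsilon(x-x_0)$, where $\varepsilon=h^{2/3}$. Lemma 2.3 gives

$$(1-\varepsilon/\rho)\,p(x_0)-\Lambda\varepsilon\le(1+Ch)(1+Ch^{2/3}),$$

which proves (5.1).

Now (1.2), (5.1) and (2.6) give

$$\langle z-u,v_0-u\rangle\le\alpha(1+Ch^{2/3})J_0(v_0)-\alpha J_0(u)+\alpha\beta.$$

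Adding $\langle z-v_0,u-v_0\rangle\le\alpha(J_0(u)-J_0(v_0))$, we obtain $\|u-v_0\|^2\le Ch^{2/3}+\alpha\beta$. □

We next show that a restriction of this form is necessary. The tails of the kernel allow distant oscillations of $u'$ to cancel half of $G_hu'$, so that the flux rises to two. Still larger tails, coming from further away, make the flux of these oscillations negligible.

The construction is carried out on the real line. In the next two lemmas $n$ is a large real parameter and $\Gamma=G_{1/\sqrt n}$.

LEMMA 5.2. *There are $A>4$, $B>0$ and smooth functions $k_n$, supported in $\{2\le|y|\le A\}$, such that $\|k_n\|_{C^2}\le e^{Bn}$ and $\Gamma k_n\to-\cos\pi y$ in $C^2[-1,1]$ as $n\to\infty$.*

*Proof.* Let $\tau=100n-\pi$ and $m=\lceil1100n\rceil$, and define

$$Q(y)=\sum_{l<m}\frac{(-i\tau y)^l}{l!},\qquad f(y)=e^{100iny}\big(e^{-i\tau y}-Q(y)\big).$$

By Taylor's theorem and $m!\ge(m/e)^m$, we have $|f(y)|\le(|y|/4)^m$ for real $y$. Let $0\le\chi\le1$ be smooth, supported in $\{2\le|y|\le A\}$, and equal to one for $3\le|y|\le A-1$. We set $k_n=-\chi\operatorname{Re}f$. Once $A$ is fixed, the $C^2$ bound follows from $|Q^{(j)}(y)|\le\tau^je^{\tau|y|}$. Moreover,

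$$k_n+\cos\pi y=(1-\chi)\operatorname{Re}f+\operatorname{Re}\big(e^{100iny}Q\big).\tag{5.2}$$

The first term on the right is bounded by $(3/4)^m$ for $|y|\le3$, vanishes for $3\le|y|\le A-1$, and is bounded by $e^{m|y|}$ elsewhere. For $|x|\le1$ and $|y|\ge A-1$, the kernel of $\Gamma$ and its first two derivatives at $x-y$ are $O(e^{-ny^2/10})$. For a sufficiently large fixed $A$, the image of this term under $\Gamma$ therefore tends to zero in $C^2[-1,1]$.

For the second term, completing the square gives

$$\Gamma\big(e^{100in\,\cdot}Q\big)(y)=e^{100iny}e^{-5000n}\,\mathbb E\,Q\big(y+100i+Z/\sqrt n\big).$$

For complex $w$ we have $|Q^{(j)}(w)|\le\tau^j4^me^{\tau|w|/4}\le4\tau^je^{1525n+25n|w|}$. Also $\mathbb E\,e^{25\sqrt n|Z|}\le2e^{313n}$. The $C^2[-1,1]$ norm is thus at most

$$Cn^2e^{(-5000+1525+2525+313)n}=Cn^2e^{-637n}.$$

The assertion follows from (5.2). □

LEMMA 5.3. *There are a compact set $K\subset\mathbb R$, constants $N,c,C>0$, and smooth functions $w_n$ supported in $K$ with the following properties for large $n$.*

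1. *$\|w_n\|_{C^2}\le e^{Nn}$.*
2. *The function $q_n=\Gamma w_n$ satisfies $q_n\ge c$ and $|q_n'|+|q_n''|\le Cn^2q_n$ on $K$.*
3. *The quotients $w_n/q_n$, extended by zero outside $K$, converge in $C^2(\mathbb R)$ to a smooth function $\xi$ with $\xi(0)=2$.*

*Proof.* Let $0\le b\le1$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. Put $b_1(y)=b(4y)$. The operator $\sqrt{b_1}\,\Gamma\sqrt{b_1}$ on $L^2(\mathbb R)$ is compact and self-adjoint and has a nonnegative kernel. Its largest eigenvalue $\lambda_n\le1$ therefore has a nonnegative eigenfunction. Testing with the indicator function of $[-\frac18,\frac18]$ shows that $\lambda_n\to1$. Multiplying the eigenfunction by $\sqrt{b_1}$ and normalizing, we obtain $\eta_n\ge0$ with

$$\lambda_n\eta_n=b_1\Gamma\eta_n,\qquad\int_{\mathbb R}\eta_n=1.\tag{5.3}$$

So $\eta_n$ is smooth and supported in $[-\frac14,\frac14]$, and its $C^2$ norm grows at most polynomially in $n$. Differentiating the kernel shows that, on every fixed bounded set,

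$$|(\Gamma\eta_n)^{(j)}|\le Cn^j\,\Gamma\eta_n,\qquad j=1,2.\tag{5.4}$$

Fix $R>A+1$ with $\theta:=(R-2)/4>B$, and set

$$W_n^\pm(y)=e^{n(R-3/2)^2/2}\,\eta_n(y\mp R),\qquad w_n=2b+k_n+W_n^++W_n^-.$$

Assertion 1 is clear, and $\|\Gamma(2b+k_n)\|_{C^2}\le2e^{Bn}$ for large $n$. We let $K$ be the union of the following disjoint sets and verify assertions 2 and 3 on each of them.

*The set $|y|\le1$.* Its distance from the supports of $W_n^\pm$ is at least $R-5/4>R-3/2$, so $\Gamma W_n^\pm\to0$ in $C^2$. By Lemma 5.2, $q_n\to2b-\cos\pi y$ in $C^2$, and this limit is strictly positive on $[-1,1]$. Hence $w_n/q_n\to2b/(2b-\cos\pi y)$ in $C^2$. The value at the origin is $2$.

*The sets $2\le\pm y\le A$.* Every point of the support of $W_n^\pm$ is within distance $R-7/4$ of $y$. Therefore

$$\Gamma W_n^\pm(y)\ge\exp\Big(\frac n2\big[(R-\tfrac32)^2-(R-\tfrac74)^2\big]\Big)\ge e^{\theta n}.$$

The remaining part of $q_n$ is $O(e^{Bn})$ in $C^2$. Since $\theta>B$, (5.4) gives assertion 2 and shows that $w_n/q_n=k_n/q_n\to0$ in $C^2$.

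*The sets $|y\mp R|\le1/4$.* Here $\Gamma W_n^\pm\ge\exp(\frac n2[(R-\frac32)^2-\frac14])\ge e^{\theta n}$, and the remaining part of $q_n$ is again $O(e^{Bn})$ in $C^2$. By (5.4), assertion 2 holds and $q_n/\Gamma W_n^\pm\to1$ in $C^2$. By (5.3), $w_n/q_n\to b_1(y\mp R)$ in $C^2$. □

THEOREM 5.4. *(Instability) Let $d=1$ and $\alpha,c_0>0$. There is $z\in C^\infty(\Omega)$ with $v_0\ne0$ and the following property. For every choice of $0<\beta(h)\le e^{-c_0/h^2}$ there are smooth data $z_h$ and corresponding solutions $u_h$ of (1.2) such that*

$$z_h\to z\quad\text{and}\quad u_h\to0\qquad\text{in }C^1(\Omega)\text{ as }h\to0.$$

*Proof.* Let $\ell>0$ be a small fixed number with $\ell K\subset[-\frac18,\frac18]$, and put $n=\ell^2/h^2$. In the variable $y=x/\ell$, the operator $G_h$ becomes $\Gamma$. Define $u_h$, with mean value zero, by

$$u_h'(x)=e^{-2Nn}\sum_{j\in\mathbb Z}(-1)^jw_n\Big(\frac{x-j/2}\ell\Big).$$

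The right hand side changes sign under translation by $1/2$. Thus $u_h$ is periodic, and $u_h\to0$ in $C^1$.

The flux $p_h$ of $u_h$ is smooth, satisfies $p_h(x+\frac12)=-p_h(x)$, and vanishes outside $\ell K+\frac12\mathbb Z$. For $y\in K$,

$$p_h(\ell y)=\frac{w_n}{q_n}\bigg[\Big(1+\frac{\tilde q_n}{q_n}\Big)^2+\Big(\frac{\beta e^{2Nn}}{q_n}\Big)^2\bigg]^{-1/2},\qquad\tilde q_n(y)=\sum_{j\ne0}(-1)^jq_n\Big(y-\frac j{2\ell}\Big).$$

The points $y-j/(2\ell)$ have distance at least $|j|/(4\ell)$ from $K$. Hence

$$\|\tilde q_n\|_{C^2(K)}\le C\sqrt n\,e^{(N-1/(32\ell^2))n},\qquad\beta e^{2Nn}\le e^{(2N-c_0/\ell^2)n}.$$

We choose $\ell$ so small that both exponents are negative. By Lemma 5.3, $\|1/q_n\|_{C^2(K)}$ grows at most polynomially, so the bracket tends to one in $C^2(K)$. Consequently $p_h$ converges in $C^2(\Omega)$ to the smooth function

$$p_*(x)=\sum_{j\in\mathbb Z}(-1)^j\xi\Big(\frac{x-j/2}\ell\Big),$$

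which satisfies $p_*(0)=2$ and $p_*(\frac12)=-2$.

By definition, $u_h$ solves (1.2) with the data $z_h=u_h-\alpha p_h'$. These converge in $C^1$ to $z=-\alpha p_*'$. For the indicator function $\phi$ of $(0,\frac12)$ we have

$$\langle z,\phi\rangle=4\alpha>2\alpha=\alpha J_0(\phi).$$

By (2.1), the minimizer $v_0$ is not zero. □

COROLLARY 5.5. *(Stability) Let $(h_j,\beta_j)\to(0,0)$. For $d=1$ this sequence is stable if and only if*

$$h_j^2\log(1/\beta_j)\to0.\tag{5.5}$$

*For $d\ge2$, condition (5.5) is necessary and $h_j^{4/3}/\beta_j\to0$ is sufficient.*

*Proof.* The minimizer $v_0$ is a nonexpansive function of the data. Sufficiency therefore follows from Theorem 5.1 for $d=1$, and from Theorem 3.1 and (2.2) for $d\ge2$. If (5.5) fails, then $\beta_j\le e^{-c_0/h_j^2}$ along a subsequence for some $c_0>0$, and Theorem 5.4 applies. For $d\ge2$ we extend that example constantly in the other variables. □

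**6. A Modified Diffusivity.** The factor $\beta^{-1/4}$ in Theorem 3.1 and the instability in Theorem 5.4 both come from cancellation in the average $G_h\nabla u$. It is avoided by taking the modulus before the convolution, that is, by replacing $s$ with $a$:

$$u-\alpha\operatorname{div}\frac{\nabla u}{G_h\sqrt{|\nabla u|^2+\beta^2}}=z.\tag{6.1}$$

THEOREM 6.1. *Let $d\ge1$, $|z|\le M$ and $0<h,\beta\le1$. Then (6.1) has a solution in $H^1(\Omega)$, and every solution satisfies*

$$\|u-v_\beta\|\le Ch^{1/3}$$

*with $C$ independent of $\beta$. If $\beta\le h^{2/3}$, then $\|u-v_0\|\le Ch^{1/3}$, and this is the exact order whenever $v_0$ has an edge.*

*Proof.* Put $K=1+M^2/\alpha$. The functions $G_h\mu$, where $\mu$ is a scalar measure with $\mu\ge\beta\,dx$ and $\mu(\Omega)\le K$, form a compact convex subset of $C(\Omega)$. For $\tilde a$ in this set, let $u$ solve $u-\alpha\operatorname{div}(\nabla u/\tilde a)=z$. Testing with $u$ gives $\int|g|^2/\tilde a\le K$, so $\int|g|\le K$ by the Cauchy–Schwarz inequality. The continuous map $\tilde a\mapsto G_h|g|$ thus preserves the set, and Schauder's theorem gives a solution of (6.1).

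Let $u$ be any solution. Then $|u|\le M$, and (2.6) holds with $a$ in place of $s$, by the same proof. In Lemma 2.4 the remainder $r$ is now zero. Thus (3.2) holds without its last term, and $\varepsilon=h^{2/3}$ gives the bound for $\|u-v_\beta\|$. The bound for $\|u-v_0\|$ follows from (2.2).

For the lower bound we use $\int s^2/a\le\int a\le\int|g|^2/a$, which gives

$$\int_\Omega\frac{\nabla u}a\cdot\nabla(u-G_hu)=\int_\Omega\frac{|g-G_hg|^2+|g|^2-s^2}{2a}\ge\int_\Omega\frac{|g-G_hg|^2}{2a}.$$

Since $\int a=J_\beta(u)$, the proof of Lemma 2.2 applies with the left hand side in place of $\mathcal D(u)$. As in (3.1) we obtain $\omega_h(u)\le Ch^{4/3}$, and Lemma 3.2 completes the proof. □
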